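# A Short Proof of the Oppezzi–Rossi Stability Theorems for E-optimal Points

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorems of Oppezzi and Rossi on the convergence of optimal and efficient points with respect to an improvement set. The setting is theirs: reflexive spaces, cone-convex or properly quasiconvex functions with Mosco convergent epigraphs, and recession conditions on the domains and sublevel sets. We keep their closedness, domination and asymptotic or connectedness conditions for the lower convergence, and their strict convexity, interior and continuous convergence conditions where they use them. One recession argument replaces three, and the recessive compactness of the images and the additivity of the improvement set are not needed.

*Keywords:* Vector optimization, improvement sets, Mosco convergence, stability of optimal points.

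*2020 Mathematics Subject Classification:* 49J45, 49K40, 90C29, 90C31.

## 1. Introduction

Improvement sets, introduced by Chicco et al. [2] and carried over to locally convex spaces in [3], give a common language for exact and approximate optimality in vector optimization. For orders given by cones, the behaviour of optimal points under perturbation is studied in [1, 6, 9, 10, 14]. For improvement sets, stability under continuous convergence is treated in [7] and sequences of sets in [11]. Later results on stability and existence are found in [5, 4].

In [12] Oppezzi and Rossi consider vector functions $f_n$ on convex sets $A_n$ whose epigraphs converge in the sense of Mosco to the epigraph of a function $f$ on $A$. Under convexity, recession and domination assumptions, they prove the stability of the optimal points in the image space (Propositions 5.11, 5.12 and 5.19) and of the efficient points in the domain (Theorems 5.29 and 5.30). We know of no proof of these results other than theirs.

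Most of their work goes into the lower inclusion. A recession argument in the image space shows that $f(A)\subseteq s\text{-}\liminf f_n(A_n)$ (Lemma 5.6, Proposition 5.7). A second one controls the upper limit of $f_n(A_n)+C$, where $C$ is the ordering cone (Theorem 5.10). The stability theory for sequences of sets (Section 4) is then applied, and a third recession argument leads back to the domain (Lemma 5.27).

Here the first and third recession arguments and the separate theory for sets are removed, by three changes.

- We measure improvements from the points of the *epigraph* that Mosco convergence supplies, instead of from points of the graph. The former converge by assumption. When the improvement set contains $C\setminus\{0\}$, nothing has to be known about the latter, not even their boundedness.
- We state the remaining recession lemma for arbitrary points of the epigraphs, so that it serves in both spaces.
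- In the strictly quasiconvex case we apply that lemma to midpoints. This makes Theorem 5.30 of [12] independent of the convergence of optimal values and removes most of its hypotheses.

Several devices are not ours. The proof of Lemma 3.2 condenses that of Theorem 5.10 in [12], which rests on Luc's recessive compactness [8] and on a condition on sublevel sets used in [9]. Stopping a path on a sphere, the midpoint arguments for strictly convex functions, and the short chords in Theorem 5.2 also come from [12]. The use of domination to obtain lower convergence is classical [14, 10].

Section 2 fixes the terminology and Section 3 contains the lemma. Optimal points are treated in Section 4 and efficient points in Section 5. The final remarks compare the hypotheses with those of [12]. They also show that one hypothesis of its Theorem 5.30 must be read as it is used in the proof there, and that its Proposition 5.20 fails as printed. Its results on weakly optimal points and on Attouch–Wets limits are not considered.

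## 2. Preliminaries and definitions

Throughout, $X$ is a reflexive Banach space, $Y$ is a normed space, and $C\subset Y$ is a proper, closed, convex and pointed cone. We put $C'=C\setminus\{0\}$ and write $y\preceq z$ for $z-y\in C$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $B(0,r)$ is the open ball. A *weak cluster point* means the weak limit of a subsequence.

**Definition 2.1.** (see [2, 3, 12]) An *improvement set* is a set $E\subset Y$ with $E+C=E$ and $0\notin E$. We fix one and put $E_0=E\cup\{0\}$. The *$E$-optimal points* of $S\subseteq Y$ form the set
$$O^E(S)=\{y\in S:\ (y-E)\cap S=\emptyset\}.$$
The set $S$ has the *$E$-domination property* if $y-E_0$ meets $O^E(S)$ for each $y\in S$. For $f:X\to Y$ and $A\subseteq X$, the set of *$E$-efficient points* is
$$\mathrm{Eff}(f,A,E)=\{x\in A:\ f(x)\in O^E(f(A))\}.$$

**Definition 2.2.** Let $\tau$ be the strong ($s$) or weak ($w$) topology of a normed space, and let $M_n$ be subsets. The set $\tau\text{-}\liminf M_n$ consists of the $\tau$-limits of sequences with $z_n\in M_n$ for large $n$. The set $\tau\text{-}\limsup M_n$ consists of the $\tau$-limits of sequences $z_k\in M_{n_k}$, where $n_1<n_2<\cdots$. We write $M_n\xrightarrow{\tau-K}M$ if both equal $M$. *Mosco convergence* to $M$ means $s\text{-}\liminf M_n=w\text{-}\limsup M_n=M$.

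**Definition 2.3.** (see [12]) A set $F\subset Y$ is *w-closely supported* if, for each $\varepsilon>0$, the weak closure of $F\setminus B(0,\varepsilon)$ does not contain $0$. For a sequence of sets $S_n\subseteq Y$ we consider two conditions.

- The *asymptotic condition*: $-E\subseteq C_1$ and $S_n\subseteq q+C_2$ for all $n$, where $q\in Y$ and $C_1,C_2$ are cones such that the distance between $C_1\setminus B(0,r)$ and $C_2\setminus B(0,r)$ tends to infinity with $r$.
- The *$C$-path connection condition*: all the sets $(y-E_0)\cap(S_n+C)$ with $y\in S_n$ are path connected.

**Remark 2.4.** The following facts come directly from the definitions.

(a) If $y\in O^E(S)$, then $(y-E)\cap(S+C)=\emptyset$, because $E+C=E$.

(b) If $E_0$ is closed and $d(0,E)=0$, then $C'\subseteq E$, and so $C+E_0\subseteq E_0$. Indeed, each $c\in C$ is a limit of points $c+e_k\in E$ with $e_k\to0$.

(c) Let $Y$ be reflexive, and let $F$ be w-closely supported with $F\cup\{0\}$ weakly closed. Then every bounded sequence in $F\setminus B(0,\varepsilon)$ has a weak cluster point in $F\setminus\{0\}$.

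(d) Assume the asymptotic condition. If $(v_k)$ is bounded, $e_k\in E$ and $v_k-e_k\in S_{n_k}$, then $(e_k)$ is bounded. Indeed, $-e_k\in C_1$ and $v_k-e_k-q\in C_2$ stay at a bounded distance from each other.

**Definition 2.5.** Let $K$ be one of the sets $C$, $C'$, $\operatorname{int}C$. A function $g$ on a convex set is *$K$-convex* if, whenever $a\ne b$, $0<t<1$ and $m=(1-t)a+tb$,
$$(1-t)g(a)+tg(b)-g(m)\in K.$$
It is *properly quasi $K$-convex* if, for all such $a,b,m$,
$$g(a)-g(m)\in K\quad\text{or}\quad g(b)-g(m)\in K.$$
The choice $K=\operatorname{int}C$ gives the *strictly $C$-convex* and *strictly properly quasi $C$-convex* functions of [12].

**Definition 2.6.** (see [8, 12]) A sequence of sets $A_n\subseteq X$ is *recessively w-compact* if each unbounded sequence $x_k\in A_{n_k}$ has a subsequence along which $t_kx_k\rightharpoonup d\ne0$ for some positive numbers $t_k\to0$.

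Given $f:X\to Y$, $A\subseteq X$ and $z\in Y$, put $f^z=\{a\in A: f(a)\preceq z\}$ and
$$O^+(f^z)=\{d\in X:\ A+\lambda d\subseteq A\ \text{ and }\ f^z+\lambda d\subseteq f^z\ \text{ for all }\lambda\ge0\}.$$

## 3. Boundedness of sequences in the epigraphs

Let $f,f_n:X\to Y$ and $A,A_n\subseteq X$. We take $A\ne\emptyset$, since otherwise the stability statements of [12] are trivial. Put $S=f(A)$, $S_n=f_n(A_n)$ and
$$G=\{(x,y)\in A\times Y: f(x)\preceq y\},\qquad G_n=\{(x,y)\in A_n\times Y: f_n(x)\preceq y\}.$$
The projections of $G$ and $G_n$ on $Y$ are $S+C$ and $S_n+C$.

The following assumptions are common to the five results of [12] that we prove. **They are in force from now on.**

- **(H1)** Each $A_n$ is convex, and each $f_n$ is $C$-convex or properly quasi $C$-convex on $A_n$.
- **(H2)** $G_n$ converges to $G$ in the sense of Mosco.
- **(H3)** $(A_n)$ is recessively w-compact.
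- **(H4)** $O^+(f^z)=\{0\}$ whenever $f^z\neq\emptyset$.

By (H2), each $a\in A$ has a *recovery sequence*: points $(u_n,v_n)\in G_n$, defined for large $n$, with $(u_n,v_n)\to(a,f(a))$.

The two alternatives in (H1) are used only through a common consequence, which is a special form of Tanaka's natural quasiconvexity [13]. If $(u,v),(x,y)\in G_n$ and $t\in[0,1]$, then
$$\big((1-t)u+tx,\ (1-s)v+sy\big)\in G_n\quad\text{for some } s\in\{0,t,1\}.\tag{1}$$

**Remark 3.1.** (a) The set $A$ is convex. To see this, apply (1) to recovery sequences of two points of $A$, and pass to the limit along a subsequence on which $s$ is constant.

(b) Let $C'\subseteq E$, and let $f$ be $C'$-convex or properly quasi $C'$-convex on $A$. Then $f^{f(x)}=\{x\}$ for every $x\in\mathrm{Eff}(f,A,E)$. Indeed, the midpoint $m$ of $x$ and another point of $f^{f(x)}$ would satisfy $f(x)-f(m)\in C+C'\subseteq E$.

**Lemma 3.2.** *Let $(x_k,y_k)\in G_{n_k}$ and $y_k\rightharpoonup y$. Then $(x_k)$ is bounded and its weak cluster points belong to $f^y$. In particular, $y\in S+C$.*

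*Proof.* By (H2) and the reflexivity of $X$, only boundedness needs proof. If it fails, (H3) gives a subsequence with $t_kx_k\rightharpoonup d\ne0$, where $0<t_k\to0$.

Fix $a\in A$ and $\lambda\ge0$, and let $(u_n,v_n)$ be a recovery sequence for $a$. For large $k$, (1) gives $s_k\in\{0,\lambda t_k,1\}$ such that
$$\big((1-\lambda t_k)u_{n_k}+\lambda t_kx_k,\ (1-s_k)v_{n_k}+s_ky_k\big)\in G_{n_k}.$$
A subsequence of $(s_k)$ tends to $0$ or to $1$. Hence, by (H2), $a+\lambda d\in A$ and
$$f(a+\lambda d)\preceq f(a)\quad\text{or}\quad f(a+\lambda d)\preceq y.\tag{2}$$
If $f^y\ne\emptyset$, put $z=y$. If $f^y=\emptyset$, the second alternative in (2) never occurs, and we take any $z\in S$. In both cases $f^z\ne\emptyset$, and (2) gives $d\in O^+(f^z)$. This contradicts (H4). $\square$

## 4. Convergence of E-optimal points

**Theorem 4.1.** *Assume* (H1)–(H4), *let $Y$ be a reflexive Banach space, and suppose that*

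(i) *$d(0,E)=0$, $E_0$ is weakly closed and $E$ is w-closely supported;*

(ii) *$(S_n)$ satisfies the asymptotic condition or the $C$-path connection condition;*

(iii) *each $S_n$ has the $E$-domination property.*

*Then $O^E(S)\subseteq s\text{-}\liminf O^E(S_n)$.*

*Proof.* Let $y=f(x)\in O^E(S)$ with $x\in A$, and let $(u_n,v_n)$ be a recovery sequence for $x$. By (iii) and Remark 2.4(b), we can choose
$$y_n\in O^E(S_n),\qquad y_n\in f_n(u_n)-E_0\subseteq v_n-E_0 .$$
Since $v_n\to y$, it is enough to show that $v_n-y_n\to0$.

Suppose that $\|v_n-y_n\|\ge\varepsilon>0$ along a subsequence. Along it there is a *bounded* sequence
$$w_n\in T_n:=(v_n-E_0)\cap(S_n+C),\qquad \|v_n-w_n\|\ge\varepsilon .$$
Under the asymptotic condition take $w_n=y_n$, by Remark 2.4(d). Under the other condition, go from $v_n$ to $f_n(u_n)$ along the segment, and then on to $y_n$ along a path in $(f_n(u_n)-E_0)\cap(S_n+C)$. Both pieces lie in $T_n$, and we take for $w_n$ a point of this path at distance $\varepsilon$ from $v_n$.

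By Remark 2.4(c), $v_n-w_n\rightharpoonup e\in E$ along a further subsequence. Then $w_n\rightharpoonup y-e$, and Lemma 3.2 gives $y-e\in S+C$. This contradicts Remark 2.4(a). $\square$

For a weakly closed improvement set, domination is unnecessary. This variant is not used later.

**Proposition 4.2.** *Assume* (H1)–(H4) *and condition* (ii) *of Theorem 4.1. If $Y$ is a reflexive Banach space, $E$ is weakly closed and $C$ is w-closely supported, then $O^E(S)\subseteq s\text{-}\liminf O^E(S_n)$.*

*Proof.* Take $y=f(x)$ and $(u_n,v_n)$ as above, and put $y_n=f_n(u_n)$ and $c_n=v_n-y_n\in C$. Suppose that $\|c_n\|\ge\varepsilon>0$ along a subsequence. By Remark 2.4(c), the points $c_n'=\varepsilon c_n/\|c_n\|$ have a weak cluster point $c\in C'$. Since $(u_n,v_n-c_n')\in G_n$, (H2) gives $f(x)\preceq f(x)-c$, which is impossible for a pointed cone. Hence $y_n\to y$.

We show that $y_n\in O^E(S_n)$ for large $n$. As $E$ is closed, $y_n$ is isolated in $(y_n-E_0)\cap(S_n+C)$. Under the $C$-path connection condition this set is therefore $\{y_n\}$, and $y_n$ is optimal. Under the asymptotic condition, suppose that $y_n-e_n\in S_n$ with $e_n\in E$ for infinitely many $n$. These $e_n$ are bounded by Remark 2.4(d), so they have a weak cluster point $e\in E$. Lemma 3.2 gives $y-e\in S+C$, contradicting Remark 2.4(a). $\square$

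**Theorem 4.3.** *In addition to the assumptions of Theorem 4.1, let $\operatorname{int}C\ne\emptyset$ and suppose that*

(iv) *$f$ is strictly properly quasi $C$-convex on $A$, or $f$ is strictly $C$-convex on $A$ and $\frac12E\subseteq E$.*

*Then*
$$S\cap s\text{-}\liminf O^E(S_n)=S\cap s\text{-}\limsup O^E(S_n)=O^E(S).\tag{3}$$

*Proof.* Let $y=f(x)$, with $x\in A$, be the strong limit of points $y_k\in O^E(S_{n_k})$. By Theorem 4.1 it suffices to prove that $y\in O^E(S)$.

Suppose that $f(a)=y-e$ with $a\in A$ and $e\in E$. Then $a\ne x$, and by (iv) the midpoint $m$ of $a$ and $x$ satisfies
$$y-f(m)\in se+\operatorname{int}C,$$
with $s\in\{0,1\}$ in the first case and $s=\frac12$ in the second. In both cases $se\in E_0$, so the open set $se+\operatorname{int}C$ is contained in $E_0+C'\subseteq E$.

If $(u_n,v_n)$ is a recovery sequence for $m$, it follows that $y_k-v_{n_k}\in E$ for large $k$. Since $v_{n_k}\in S_{n_k}+C$, this contradicts Remark 2.4(a). $\square$

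## 5. Convergence of E-efficient points

**Theorem 5.1.** (a) *Under the assumptions of Theorem 4.1, if $f$ is $C'$-convex or properly quasi $C'$-convex on $A$, then*
$$\mathrm{Eff}(f,A,E)\subseteq w\text{-}\liminf\mathrm{Eff}(f_n,A_n,E).$$

(b) *Under the assumptions of Theorem 4.3, suppose that $w\text{-}\limsup A_n\subseteq A$ and that $f_{n_k}(x_k)\to f(x)$ whenever $A_{n_k}\ni x_k\rightharpoonup x\in A$. Then*
$$\mathrm{Eff}(f_n,A_n,E)\xrightarrow{w-K}\mathrm{Eff}(f,A,E).$$

*Proof.* (a) Let $x\in\mathrm{Eff}(f,A,E)$. Theorem 4.1 provides $x_n\in\mathrm{Eff}(f_n,A_n,E)$ with $f_n(x_n)\to f(x)$. By Lemma 3.2, $(x_n)$ is bounded and its weak cluster points lie in $f^{f(x)}$. This set is $\{x\}$ by Remark 3.1(b), so $x_n\rightharpoonup x$.

(b) Part (a) applies because $\operatorname{int}C\subseteq C'$. If $\mathrm{Eff}(f_{n_k},A_{n_k},E)\ni x_k\rightharpoonup x$, then $x\in A$ and $f_{n_k}(x_k)\to f(x)$. Hence $f(x)\in O^E(S)$ by (3). $\square$

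The last theorem uses nothing from Section 4, and $Y$ may be any normed space.

**Theorem 5.2.** *Assume* (H1)–(H4), *and suppose that*

(i) *$C'\subseteq E$;*

(ii) *$f$ is properly quasi $C'$-convex on $A$, and each $f_n$ is properly quasi $C'$-convex on $A_n$;*

(iii) *$\mathrm{Eff}(f_n,A_n,E)\neq\emptyset$ for large $n$.*

*Then $\mathrm{Eff}(f,A,E)$ consists of one point, and every sequence $x_n\in\mathrm{Eff}(f_n,A_n,E)$ converges weakly to it. In particular,*
$$\mathrm{Eff}(f_n,A_n,E)\xrightarrow{w-K}\mathrm{Eff}(f,A,E).$$

*Proof.* Fix such a sequence $(x_n)$. Let $a\in A$ be arbitrary, with recovery sequence $(u_n,v_n)$. We claim that
$$\big((1-t)x_n+tu_n,\ v_n\big)\in G_n\qquad(0<t<1).\tag{4}$$
This is clear if $x_n=u_n$. Otherwise put $m=(1-t)x_n+tu_n$. By (i) and the efficiency of $x_n$, we have $f_n(x_n)-f_n(m)\notin C'$. So (ii) gives $f_n(m)\preceq f_n(u_n)\preceq v_n$, as claimed.

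Take $t=\frac12$ in (4). Lemma 3.2 shows that $(x_n+u_n)$ is bounded, and hence so is $(x_n)$.

Now let $x_{n_k}\rightharpoonup x$ and take $t=1/k$, $k\ge2$, in (4). By (H2), $(x,f(a))\in G$. Thus $x\in A$ and $f(x)\preceq f(a)$ for every $a\in A$. The point $x$ is efficient, because $f(a)=f(x)-e$ with $e\in E$ would give $-e\in C$ and $0\in E+C=E$.

If $x'$ is any efficient point, then $x\in f^{f(x')}=\{x'\}$ by Remark 3.1(b). So there is exactly one efficient point, and it is the only weak cluster point of the bounded sequence $(x_n)$. $\square$

**Remark 5.3.** The results of [12] are contained in ours as follows.

| Result of [12] | Here | Assumptions no longer used |
|---|---|---|
| Proposition 5.11 | Proposition 4.2 | recessive w-compactness of $(S_n)$ |
| Propositions 5.12, 5.19 | Theorems 4.1, 4.3 | the same, and $E+E\subseteq E_0$ |
| Theorem 5.29 | Theorem 5.1 | the same two, and in part (a) also $w\text{-}\limsup A_n\subseteq A$ |
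| Theorem 5.30 | Theorem 5.2 | all three, reflexivity of $Y$, and all conditions of Definition 2.3 |

In the last row, conditions (i) and (iii) of Theorem 5.2 follow from the assumptions of [12] by Remark 2.4(b) and by domination. Theorem 5.29 also allows the hypotheses of Proposition 5.11 as an alternative. That case is empty, since it requires $E$ to be closed with $d(0,E)=0$ and $0\notin E$.

Formula (11) of [12] writes (3) with a single limit symbol, and (3) is what is proved there. The limit of $O^E(S_n)$ itself need not exist, as one sees by alternating the functions of Remark 5.21(a) in [12] with their limit, with $E=C'$.

**Remark 5.4.** (a) Our assumptions are strictly weaker. Let $X=\mathbb R$, $Y=\mathbb R\times\ell^2$, $C=\{(r,h):\|h\|\le r\}$ and $E=C'$, and let $(b_n)$ be the canonical basis of $\ell^2$. Put
$$A_n=[0,1],\qquad f_n(t)=(0,ntb_n),\qquad A=\{0\},\qquad f=0.$$
Then $G=\{0\}\times C\subseteq G_n$. If $(t_k,y_k)\in G_{n_k}$ converges weakly, then $(n_kt_k)$ is bounded. So $t_k\to0$, $f_{n_k}(t_k)\rightharpoonup0$, and the limit lies in $G$. This proves (H2), while (H1), (H3) and (H4) are immediate.

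The coordinate $r$ is bounded away from $0$ on $E\setminus B(0,\varepsilon)$, each set $(y-C)\cap(S_n+C)$ is star-shaped about $y$, and all points of $S_n$ are optimal. Hence Theorems 4.1 and 5.1(a) apply. However, $w\text{-}\limsup A_n\not\subseteq A$, and the sequence $(f_n(1))$ shows that $(S_n)$ is not recessively w-compact.

(b) In Theorem 5.30 of [12] the strict inequality for $f_n$ is printed for points of $A$, but the proof applies it to points of $A_n$. Theorem 5.2 follows the proof, because the literal statement is false. Take $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $E=C'$ and
$$A=[0,1]\times\{0\},\qquad A_n=[0,1]\times\{1/n\},\qquad f_n(t,r)=f(t,r)=(t,-tr).$$
The printed hypotheses hold. Yet every point of $A_n$ is efficient, while $\mathrm{Eff}(f,A,E)=\{(0,0)\}$.

(c) Proposition 5.20 of [12] asserts (3) for weakly closed $E$ and strictly properly quasi $C$-convex $f$. This extension fails. Take $X=Y=A=A_n=\mathbb R$, $C=[0,\infty)$, $E=[1,\infty)$ and $f_n(x)=f(x)=x^2$. All its hypotheses hold, including the asymptotic condition with $C_1=-C$ and $C_2=C$. But $O^E(S_n)=O^E(S)=[0,1)$, whereas
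$$S\cap s\text{-}\liminf O^E(S_n)=[0,1].$$
Thus the condition $d(0,E)=0$ cannot be dropped from Theorem 4.3.
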